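# An exact convex model for the joint loss law of learning rate and batch size schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Bu and Xu (2026) predict loss curves by treating a convex upper bound for SGD as an equality, and minimize it to obtain a batch size schedule. We construct a single nonsmooth convex problem on which their three-term law, with a one-step offset in its denominators, is an identity. After an initial transient, the identity holds at every iteration of SGD, for every batch size schedule and every non-increasing learning rate schedule with values in $[\bar\eta/T,\bar\eta]$. At a fixed noise-to-gradient ratio, the constants in the law are those of the problem divided by $\ln T+O(1)$. A factor of this order is unavoidable when $\bar\eta\gtrsim T^{-1/2}$. If one problem need only attain a fraction of the law at the final step, the best factor is $\ln\rho+O(1)$, where $\rho\le\sqrt T/2$ limits how abruptly the schedules decay and $\bar\eta$ is not too small. On our exact models, the proposed batch size schedule is optimal without weight decay and suboptimal with it.

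## 1 Introduction

Convex optimization has become a practical tool for choosing schedules in large-scale training. The last-iterate bound of Defazio et al. (2023) closely follows the loss curves of language models (Schaipp et al., 2025). Li, Bu and Xu (2026), hereafter LBX, add the batch size to this bound and fit its constants to training runs. They then use the bound as an equality and derive the schedule $B_t\propto\eta_t/\sqrt{\int_t^T\eta_k\,dk}$. The passage to equality matters, because the minimizer of an upper bound need not minimize the loss.

Existing lower bounds do not justify this passage. Harvey et al. (2019) show that the logarithm in last-iterate bounds is necessary for standard schedules. Zamani and Glineur (2023) find the exact deterministic worst case for a constant learning rate, and Beretta et al. (2026) determine its order for general noise and dimension. Kornowski and Shamir (2026) treat arbitrary schedules, and exact worst cases are known for large classes of schedules in smooth and proximal settings (Grimmer and Shen, 2026; Condat and Richtárik, 2026). All these statements allow the problem to depend on the schedule and the stopping time. A fitted law describes one problem under many schedules and at many times.

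For least squares, one problem can be analyzed under many schedules (Li et al., 2025; Bordelon and Mori, 2026; Wang et al., 2026; Colomban et al., 2026). The resulting formulas have a different form. In particular, their noise terms vanish at infinite batch size, whereas the law of LBX keeps a term proportional to the squared gradient norm.

This leaves the following question:

> **Can one convex problem obey the loss law under many schedules at once, and with which constants?**

Our approach uses hinge losses with log-uniformly distributed slopes. A displacement $a$ on a hinge of slope $\gamma$ leaves the loss $\gamma(a-\gamma u)_+$ after a cumulative learning rate $u$, and

$$\int_0^\infty\gamma\,(a-\gamma u)_+\,\frac{d\gamma}{\gamma}=\frac{a^2}{2u}.$$

Every term of the law has this form. We give each step a fresh direction with the max function of Nemirovski and Yudin (1983). Harvey et al. and Kornowski and Shamir attach to each such direction one slope, tuned to the schedule. We replace that slope by a log-uniform mixture, a device familiar from online search (El-Yaniv et al., 2001).

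**Contributions:**

1. **An exact model.** One convex problem obeys the law in discrete time, after a transient, for all batch size schedules and all learning rate schedules in a prescribed range (Theorem 1 and Corollary 2.1). On this problem no batch size rule, even an adaptive one, beats the schedule of LBX (Corollary 2.2).

2. **The best possible constants.** For peak learning rates of order $T^{-1/2}$ or more, matching whole loss curves forces the fitted gradient constants below the true ones by a factor of order $\ln T$ (Theorem 2). For the final loss, we determine the best factor up to an additive constant that depends only on the noise-to-gradient ratio (Theorem 3).

3. **A correction for weight decay.** The model remains exactly solvable with weight decay. Its optimal batch size schedule then depends on the weight decay and the peak learning rate, and the dependence persists under the joint scaling of LBX (Theorem 4).

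## 2 Exact loss prediction on a single convex problem

A *convex problem* consists of convex per-example losses on a Hilbert space, a fixed choice of subgradients, and a starting point $w_0$. The mean loss $L$ has a minimizer $w_*$. SGD takes the steps

$$w_t=w_{t-1}-\eta_tg_t,\qquad 1\le t\le T,$$

where $g_t$ averages $B_t$ independent per-example subgradients at $w_{t-1}$. Schedules are deterministic unless stated otherwise, and satisfy $0<\eta_t\le\bar\eta$ for a fixed cap $\bar\eta$. We write

$$\ell_\tau=\mathbb EL(w_\tau)-L(w_*),\qquad V_t=G^2+X/B_t .$$

As in LBX, a problem *has constants* $(D,G,X)$ if $\|w_0-w_*\|\le D$ and $\mathbb E\|g_t\|^2\le V_t$ under every schedule. This includes a gradient $g_{T+1}$ drawn at the final iterate.

### 2.1 From the convex bound to a loss law

Define

$$u_{t,\tau}=\bar\eta+\sum_{k=t+1}^{\tau}\eta_k,\qquad
\Phi_\tau(D,G,X)=\frac{D^2}{2u_{0,\tau}}+\sum_{t=1}^{\tau}\frac{\eta_t^2\,(G^2+X/B_t)}{2u_{t,\tau}}.\tag{2.1}$$

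Theorem 2 of LBX, with the next learning rate set to $\bar\eta$, reads $\ell_\tau\le\Phi_\tau+\bar\eta V_{\tau+1}/2$. LBX derive their schedule from the terms in $D^2$, $G^2$ and $X$, without the final one-step term. We likewise call $\Phi_\tau$ *the loss law*. Its offset $\bar\eta$ is one step long, keeps the last denominator positive, and is absent from their continuous-time formula.

### 2.2 From hinge losses to the loss law

Let $q\ge1$ solve $(q-1)^2/(4q)=X/G^2$. Then $q\le2+4X/G^2$, and $q=1$ when there is no noise. The next theorem reproduces each term of (2.1) exactly within a window of our choice (see Appendix A.1 for the proof).

**Theorem 1.** *Fix $T$, numbers $\bar\eta,D,G,S,r_1,\dots,r_T>0$, a variance $X\ge0$ and a width $W\ge1$. Put*

$$\Lambda=2+\ln(qW).$$

*There is a convex problem with two examples and $\|w_0-w_*\|=D$ such that, for every schedule and every $\tau\le T$,*

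$$\ell_\tau=\frac1\Lambda\left[c_0\,\frac{D^2}{2u_{0,\tau}}+\sum_{t=1}^\tau c_t\,\frac{\eta_t^2V_t}{2u_{t,\tau}}\right]\quad\text{for some }c_0,\dots,c_\tau\in[0,1].\tag{2.2}$$

*Here $c_0=1$ if $S\le u_{0,\tau}\le WS$, and $c_t=1$ if $r_t\le u_{t,\tau}/\eta_t\le Wr_t$. Moreover, for $t\le T+1$,*

$$\mathbb E\|g_t\|^2\le V_t+\frac{4\max_sV_s+D^2/(2S^2)}{\Lambda}.\tag{2.3}$$

The problem is explicit. Let $Q=qW$, and consider the probability measure

$$\nu(dv)=\frac1\Lambda\Big(2\,\delta_{1/(2Q)}(dv)+\mathbf 1_{[1/Q,\,1]}(v)\,\frac{dv}{v}\Big).$$

A parameter $w=(w^0,\dots,w^T)$ consists of $T+1$ blocks in $L^2(\nu)$. An example is a number $\zeta$. It equals $\zeta_+=G(1+q)/2$ with probability $1/(1+q)$, and $\zeta_-=\zeta_+/q$ otherwise. Thus $\zeta$ has mean $G$ and variance $X$.

Block $t$ has slopes $\gamma_t(v)=\Gamma_tv$, where $\Gamma_0=D/S$ and $\Gamma_t=\zeta_+/r_t$ for $t\ge1$. With $m_t(w)=\int w^t\,d\nu$, the per-example loss is

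$$L(w;\zeta)=\sum_{t=0}^T\int\gamma_t\,(w^t-\bar\eta\gamma_t)_+\,d\nu\;+\;\zeta\max\{0,-m_1(w),\dots,-m_T(w)\}.\tag{2.4}$$

It is convex and nonnegative, and it vanishes at $w_*=0$. We start with block $0$ equal to the constant $D$ and all other blocks zero.

For the hinges we use the subgradient $\gamma_t\mathbf 1\{w^t>\bar\eta\gamma_t\}$. For the maximum we use the smallest index $t$ that attains it, or the zero vector if no index does.

### 2.3 Equality at every iteration

**Corollary 2.1.** *Let $A\ge2$, and take $W=AT$, $r_t=1$ and $S=\max\{\bar\eta,D/G\}$. Suppose that the learning rates either*

- *(a) lie in $[\bar\eta/A,\bar\eta]$, in any order, or*
- *(b) are non-increasing and lie in $[\bar\eta/T,\bar\eta]$.*

*Then, for every batch size schedule and every $\tau\le T$ with $u_{0,\tau}\ge D/G$,*

$$\ell_\tau=\frac{\Phi_\tau(D,G,X)}{\Lambda},\qquad\Lambda=2+\ln(qAT).$$

*The problem has constants $(D,G_+,X)$, where $G_+^2=G^2+5(G^2+X)/\Lambda$.*

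*Proof.* For $t\ge1$ we have $u_{t,\tau}\ge\bar\eta\ge\eta_t$. In case (a), $u_{t,\tau}\le T\bar\eta\le AT\eta_t$. In case (b), $u_{t,\tau}\le\bar\eta+T\eta_t\le2T\eta_t$. Also $S\le u_{0,\tau}\le2T\bar\eta\le WS$. Hence every $c_t$ equals $1$, and (2.3) gives the constants. ∎

Case (b) contains the constant, linear and warmup–stable–decay (WSD) schedules with peak $\bar\eta$ and no warmup. With $A=T^2$, case (a) also contains linear warmup and cosine decay. The terms in $G^2$ and $X$ are divided by the same number, so the model preserves the critical batch size $X/G^2$.

**Corollary 2.2.** *On this problem, let $X>0$ and fix learning rates satisfying (a) or (b). Among batch size rules with $\sum_tB_t\le K$, including rules that choose $B_t$ from the past, the final loss is minimized, up to integer rounding, by the schedule of LBX:*

$$B_t=K\,\frac{b_t}{\sum_sb_s},\qquad b_t=\frac{\eta_t}{\sqrt{u_{t,T}}}.$$

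*Proof.* Identity (A.1) below holds on every sample path. It shows that the only batch-dependent part of $\ell_T$ is $\frac X{2\Lambda}\mathbb E\sum_tb_t^2/B_t$. By Cauchy–Schwarz, $\sum_tb_t^2/B_t\ge(\sum_tb_t)^2/K$, with equality for the stated schedule. ∎

**Remark 2.3.** The loss can be made globally Lipschitz with constant $G+O(\Lambda^{-1/2})$ for fixed $G,X$ and $S\ge D/G$, without changing the runs in Theorem 1. For $0<\varepsilon\le1$, there is also a version in dimension $O(T\Lambda/\varepsilon)$ in which "$c_t=1$" becomes "$c_t\ge1-\varepsilon^2/4$". See Appendix A.2.

## 3 The best constants on a schedule-independent problem

We now show that the logarithm in $\Lambda$ cannot be avoided.

### 3.1 Matching the whole loss curve

LBX fit the three constants together with a free intercept. The classical bound on the average loss limits what such a fit can return (see Appendix A.3).

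**Theorem 2.** *Let $T\to\infty$, and allow all other quantities to depend on $T$. On a convex problem with constants $(D,G,X)$, run $\eta_t=\bar\eta(T-t+1)/T$ with a static batch size $B$. Put $\hat V=\hat G^2+\hat X/B$, where $\hat X\ge0$. Suppose that*

$$\ell_\tau=\beta+\Phi_\tau(\hat D,\hat G,\hat X)+o(\hat V\bar\eta\ln T)$$

*uniformly over $T_0\le\tau\le T$, for some $\beta\in\mathbb R$ and $T_0=o(T)$. Then*

$$\hat V\le\frac{1+o(1)}{\ln T}\Big(G^2+\frac XB+\frac{3D^2}{\bar\eta^2T}\Big).$$

For fixed $D,G,X$, Corollary 2.1 with $A=2$ attains this bound up to a constant when $\bar\eta\asymp T^{-1/2}$. It attains the leading constant too when $\bar\eta\sqrt T\to\infty$. In these regimes, a precise fit on a convex problem must underestimate the gradient bound by a logarithmic factor.

### 3.2 Matching the final loss

The batch size schedule is derived from the final loss alone, and here a smaller factor suffices. Put $n_t=T-t+1$. Let $\mathcal C_\rho$ consist of the schedules $\bar\eta=\eta_1\ge\dots\ge\eta_T>0$ with

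$$\frac1{n_t}\sum_{k=t}^T\eta_k\ge\frac{\eta_t}{\rho}\qquad\text{for all }t.$$

The class $\mathcal C_3$ contains all four shapes studied by LBX: constant, linear, cosine and WSD. Indeed, each is $\eta_t=\bar\eta\,s((t-1)/T)$ with $\sqrt s$ concave on $[0,1]$. Hence $\eta_k\ge\eta_t(n_k/n_t)^2$ for $k\ge t$, and these lower bounds average to at least $\eta_t/3$.

The largest fraction of the law that one problem attains throughout the class is

$$c^*_\rho=\sup_{\substack{\text{problems with}\\ \text{constants }(D,G,X)}}\ \inf_{\eta\in\mathcal C_\rho,\ (B_t)}\ \frac{\ell_T}{\Phi_T(D,G,X)}.$$

**Theorem 3.** *If $1\le\rho\le\sqrt T/2$ and $\bar\eta\ge\rho D/(GT)$, then*

$$\ln\rho-3\ \le\ \frac1{c_\rho^*}\ \le\ \ln\rho+C,$$

*where $C$ depends only on $X/G^2$.*

The proof is in Appendix A.4. For $\rho=3$, a single problem attains a constant fraction of the final-loss law under all four shapes and all batch size schedules. As more abrupt decay is admitted, every problem falls short of the law by a factor of about $\ln\rho$ under some schedule.

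## 4 Weight decay changes the optimal batch size schedule

LBX observe that weight decay leaves the $X/B_t$ term of their bound unchanged, and conclude that it does not affect the optimal schedule. An exact model lets us test this conclusion on the loss itself. Consider $w_t=(1-\kappa\eta_t)w_{t-1}-\eta_tg_t$ with $\kappa\ge0$, and define

$$\tilde\eta_t=\eta_t\prod_{k=t+1}^T(1-\kappa\eta_k),\qquad\tilde u_t=\bar\eta+\sum_{k=t+1}^T\tilde\eta_k,\qquad\tilde b_t=\frac{\tilde\eta_t}{\sqrt{\tilde u_t}}.$$

The weights $\tilde\eta_t$ are familiar from the moving-average view of weight decay (Wang and Aitchison, 2024).

**Theorem 4.** *Fix $Z>0$ and $X>0$, and take the problem of Corollary 2.1 with $A=2e^Z$. Let the learning rates be non-increasing, with $\bar\eta/T\le\eta_t\le\bar\eta/(1+\kappa\bar\eta)$ and $\prod_t(1-\kappa\eta_t)\ge e^{-Z}$. Then*

$$\ell_T=C_0+\frac X{2\Lambda}\sum_{t=1}^T\frac{\tilde b_t^2}{B_t},\tag{4.1}$$

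*where $C_0$ does not depend on the batch sizes. Ignoring rounding, the optimal schedule under a data budget is $B_t\propto\tilde b_t$.*

*Suppose further that $\kappa\bar\eta\to0$ and $\kappa\sum_t\eta_t\to z\in(0,Z)$. Under the schedule $B_t\propto b_t$, the ratio of the last term of (4.1) to its minimum tends to*

$$R(z)=\frac{\sqrt z}{2(1-e^{-z})}\int_0^z\frac{\sqrt y\,e^{-2y}}{1-e^{-y}}\,dy\ >\ 1 .$$

The proof is in Appendix A.5. The factor $R(z)$ is the same for every learning rate shape.

| Cumulative decay $z$ | 1 | 4 | 16 | $z\to\infty$ |
|---|---|---|---|---|
| $R(z)$ | 1.04 | 1.46 | 2.86 | $\approx0.714\sqrt z$ |

The joint scaling law of LBX takes both $\eta$ and $\kappa$ proportional to $T^{-1/2}$. It therefore keeps $z$ constant, and the gap in the batch-dependent term does not shrink with the horizon.

## 5 Conclusion

The three-term loss law, with a one-step offset, is the exact loss of SGD on one convex problem across a wide range of schedules. On that problem the batch size schedule of LBX cannot be improved, unless weight decay is used. The constants of the law are smaller than those of the problem by a logarithmic factor, which is necessary in the regimes of Theorems 2 and 3.

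Our results have three limits. (I) They concern SGD, and we prove nothing about AdamW or Muon. (II) The model is nonsmooth and artificial, and we do not claim that neural networks share its mechanism. (III) The weight decay correction is exact for this model, whose minimizer is the origin, and may differ on other problems.

## Appendix A Theoretical results

### A.1 Theorem 1

We first solve the dynamics, including weight decay for later use. Let $\bar\zeta_t\in[\zeta_-,\zeta_+]$ be the mean of batch $t$, so that $\mathbb E\bar\zeta_t^2=V_t$. Put

$$a_0=D,\qquad a_t=\eta_t\bar\zeta_t,\qquad\Pi_{t,\tau}=\prod_{k=t+1}^\tau(1-\kappa\eta_k),\qquad\tilde u_{t,\tau}=\bar\eta+\sum_{k=t+1}^\tau\eta_k\Pi_{k,\tau}.$$

**Lemma 5.** *Let $\kappa\ge0$ and $0<\eta_t\le\bar\eta/(1+\kappa\bar\eta)$. On every sample path, the blocks $t>\tau$ of $w_\tau$ vanish. The blocks $t\le\tau$ are strictly positive and satisfy $(w^t_\tau-\bar\eta\gamma_t)_+=(a_t\Pi_{t,\tau}-\gamma_t\tilde u_{t,\tau})_+$. Consequently,*

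$$L(w_\tau)=\sum_{t=0}^\tau\int\gamma_t\,(a_t\Pi_{t,\tau}-\gamma_t\tilde u_{t,\tau})_+\,d\nu.\tag{A.1}$$

*Proof.* We prove the sign pattern by induction. It holds at $\tau=0$. If it holds at $\tau-1$, the maximum in (2.4) is zero and the smallest index attaining it is $\tau$. The hinges are inactive on zero blocks. Step $\tau$ therefore sets block $\tau$ to the constant $a_\tau>0$ and leaves later blocks at zero.

In an earlier block, a coordinate $x>0$ with slope $\gamma$ moves to

$$(1-\kappa\eta_\tau)x-\eta_\tau\gamma\,\mathbf 1\{x>\bar\eta\gamma\}.$$

This is positive because $(1-\kappa\eta_\tau)\bar\eta\ge\eta_\tau>0$. The induction is complete.

Now compare a coordinate $x$ of block $t$ with the recursion $y\mapsto(1-\kappa\eta_k)y-\eta_k\gamma$, started from $a_t$ at time $t$. The two agree up to the first time their common value is at most $\bar\eta\gamma$. From then on both stay at most $\bar\eta\gamma$. Hence $(x-\bar\eta\gamma)_+=(y-\bar\eta\gamma)_+$ at all times. Solving the recursion gives $y-\bar\eta\gamma=a_t\Pi_{t,\tau}-\gamma\tilde u_{t,\tau}$ at time $\tau$. The maximum in (2.4) vanishes at every iterate, so (A.1) follows. ∎

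**Lemma 6.** *Let $a,u,\Gamma>0$ and $\gamma(v)=\Gamma v$. Then*

$$\int\gamma\,(a-\gamma u)_+\,d\nu\le\frac{a^2}{2\Lambda u},\qquad\text{with equality if }\ \frac\Gamma Q\le\frac au\le\Gamma,\tag{A.2}$$

$$\int\gamma^2\,\mathbf 1\{\gamma u<a\}\,d\nu\le\frac1\Lambda\min\Big\{\frac{2a^2}{u^2},\frac{\Gamma^2}2\Big\}.\tag{A.3}$$

*Proof.* Put $h=\Gamma/Q$ and $\phi(y)=(a-yu)_+$. Multiplied by $\Lambda$, the left side of (A.2) is

$$h\,\phi(h/2)+\int_h^\Gamma\phi(y)\,dy.$$

The first term is the midpoint rule for $\int_0^h\phi$. It is at most that integral by convexity, and equals it if $a/u\ge h$. Also $\int_0^\Gamma\phi\le a^2/(2u)$, with equality if $a/u\le\Gamma$. This proves (A.2).

Multiply the left side of (A.3) by $\Lambda$. When the atom is counted, it contributes $h^2/2=\int_0^hy\,dy$. If $a/u\ge h$, the total is therefore $\frac12\min\{a/u,\Gamma\}^2$. Otherwise the total is $0$ or $h^2/2$, and the second case requires $h<2a/u$. ∎

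*Proof of Theorem 1.* Take $\kappa=0$, so that $\Pi_{t,\tau}=1$ and $\tilde u_{t,\tau}=u_{t,\tau}$. Apply (A.2) to each term of (A.1) and take expectations. This gives (2.2) with $c_t\in[0,1]$.

If $r_t\le u_{t,\tau}/\eta_t\le Wr_t$, then on every sample path

$$\frac{\Gamma_t}Q=\frac{\zeta_-}{Wr_t}\le\frac{a_t}{u_{t,\tau}}\le\frac{\zeta_+}{r_t}=\Gamma_t,$$

so $c_t=1$. Likewise, $S\le u_{0,\tau}\le WS$ gives $\Gamma_0/Q\le D/u_{0,\tau}\le\Gamma_0$, so $c_0=1$.

The gradient $g_{\tau+1}$ has two orthogonal parts. The part from the maximum lies in block $\tau+1$ and has norm $\bar\zeta_{\tau+1}$; it is absent if $\tau=T$. The hinge part lies in blocks $t\le\tau$. By Lemma 5 and (A.3), its squared norm is at most

$$\frac1\Lambda\Big(\frac{D^2}{2S^2}+2\sum_{t=1}^\tau\frac{\eta_t^2\bar\zeta_t^2}{u_{t,\tau}^2}\Big).\tag{A.4}$$

Since $u_{t-1,\tau}=u_{t,\tau}+\eta_t\le2u_{t,\tau}$ and $u_{\tau,\tau}=\bar\eta$,

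$$\sum_{t=1}^\tau\frac{\eta_t^2}{u_{t,\tau}^2}\le2\bar\eta\sum_{t=1}^\tau\Big(\frac1{u_{t,\tau}}-\frac1{u_{t-1,\tau}}\Big)\le2.$$

Taking expectations gives (2.3). ∎

### A.2 Remark 2.3

**Lipschitz version.** Let $H$ be the hinge part of (2.4). By (A.4), its chosen subgradient at every reachable point has norm at most

$$M=\sqrt{\big(4\zeta_+^2+D^2/(2S^2)\big)/\Lambda}.$$

Replace $H$ by $\inf_y\{H(y)+M\|w-y\|\}$. This function is convex and $M$-Lipschitz, and it lies between $0$ and $H$. It also dominates every $M$-Lipschitz affine minorant of $H$. At reachable points it therefore keeps the value and the chosen subgradient. The mean loss is now $(G+M)$-Lipschitz.

**Finite-dimensional version.** Cut $[1/Q,1]$ into $O(\Lambda/\varepsilon)$ cells $[\alpha,\alpha']$ with $\alpha'\le(1+\varepsilon)\alpha$. Replace $\Lambda\nu$ on each cell by an atom at its midpoint, of mass $2(\alpha'-\alpha)/(\alpha'+\alpha)\le\ln(\alpha'/\alpha)$. Put the unused mass at $v=0$. Lemma 5 is unchanged.

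Up to the factor $\Lambda$, the integral in (A.2) becomes the composite midpoint rule for $\int_0^\Gamma\phi$, which is an underestimate. Inside the window, it errs only on the cell containing the kink $a/u$. That cell has length at most $\varepsilon a/u$, so the error is at most

$$\frac u8\Big(\frac{\varepsilon a}u\Big)^2=\frac{\varepsilon^2}4\cdot\frac{a^2}{2u}.$$

In (A.3), the counted atoms sum to $y^2/(2\Lambda)$, where $y\le\min\{2a/u,\Gamma\}$ is the right end of the last counted cell. So (A.3) still holds. ∎

### A.3 Theorem 2

Let $0\le k\le n\le T$, and let $y$ be $w_*$ or $w_k$. Expanding $\|w_{j+1}-y\|^2$ and using convexity gives the standard inequality

$$\sum_{j=k}^{n}\eta_{j+1}\,\mathbb E[L(w_j)-L(y)]\le\frac12\mathbb E\|w_k-y\|^2+\frac12\sum_{j=k}^n\eta_{j+1}^2V_{j+1}.\tag{A.5}$$

When $n=T$, the step $\eta_{T+1}>0$ is auxiliary and can be chosen freely.

*Proof of Theorem 2.* Assume $\hat V>0$, and put $V=G^2+X/B$ and $x_\tau=\sum_{t\le\tau}\eta_t^2/(2u_{t,\tau})$. The $\hat D$ term of the law decreases in $\tau$, and $\ell_T\ge0$. For $\tau\ge T_0$ we get

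$$\ell_\tau\ge\ell_\tau-\ell_T\ge\hat V(x_\tau-x_T)-o(\hat V\bar\eta\ln T).$$

Under linear decay, $u_{t,T}\ge\sum_{k=t}^T\eta_k\ge n_t\eta_t/2$. Hence $x_T\le\sum_t\eta_t/n_t=\bar\eta$. Monotonicity gives $u_{t,\tau}\le\eta_t(\tau-t+\bar\eta/\eta_\tau)$, and so

$$x_\tau\ge\frac{\eta_\tau}2\sum_{j=0}^{\tau-1}\frac1{j+\bar\eta/\eta_\tau}\ge\frac{\eta_\tau}2\ln\Big(1+\frac{\tau\eta_\tau}{\bar\eta}\Big).$$

Fix $\delta\in(0,1/2)$. These estimates give $\ell_\tau\ge(1-o(1))\frac12\hat V\eta_\tau\ln T$ uniformly over $\delta T\le\tau\le(1-\delta)T$. Insert this into (A.5) with $y=w_*$, $k=0$ and $n=T-1$, and drop the remaining nonnegative terms:

$$(1-o(1))\,\frac{\hat V\ln T}2\,\bar\eta^2T\int_\delta^{1-\delta}(1-x)^2dx\le\frac{D^2}2+(1+o(1))\frac{V\bar\eta^2T}6.$$

The integral tends to $1/3$ as $\delta\to0$, which proves the theorem. ∎

### A.4 Theorem 3

**Upper bound on $1/c^*_\rho$.** Put

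$$\sigma=1+\frac X{G^2},\qquad\Lambda=2+\ln(2q\rho),\qquad\theta=\frac{\Lambda-1/2}{\Lambda+4\sigma}.$$

Apply Theorem 1 with $(\theta G^2,\theta X)$ in place of $(G^2,X)$, which leaves $q$ unchanged. Take $W=2\rho$, $r_t=n_t/\rho$ and $S=T\bar\eta/\rho\ge D/G$. By (2.3),

$$\mathbb E\|g_t\|^2\le\theta V_t+\frac{(4\theta\sigma+1/2)G^2}\Lambda=G^2+\frac{\theta X}{B_t}.$$

So the problem has constants $(D,G,X)$. Since $\Lambda\ge2$ and $\sigma\ge1$, we also have $\Lambda/\theta\le\Lambda+6\sigma$.

Take $\eta\in\mathcal C_\rho$ and any batch sizes, and write $u_t=u_{t,T}$. Then $S\le u_0\le2\rho S$, and $u_t\ge\sum_{k=t}^T\eta_k\ge r_t\eta_t$ for $t\ge1$.

The sequence $n_t\eta_t$ decreases. Let $m\ge1$ be the last index with $n_m\eta_m\ge\bar\eta$. For $1\le t\le m$ we have $u_t\le2n_t\eta_t=Wr_t\eta_t$. Thus $\ell_T\ge\theta\Phi'/\Lambda$, where $\Phi'$ consists of the $D$ term and the terms $t\le m$ of $\Phi_T$.

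If $m=T$, then $\Phi'=\Phi_T$. Otherwise $\sum_{t>m}\eta_t\le n_{m+1}\eta_{m+1}<\bar\eta$, so

$$\Phi_T-\Phi'\le\frac{\sigma G^2}{2\bar\eta}\sum_{t>m}\eta_t^2\le\frac{\sigma G^2\eta_{m+1}}2.$$

In this case $u_m\le2\bar\eta$. Using $\eta_t/u_t\ge\ln(u_{t-1}/u_t)$ and $T\ge4\rho^2$, we obtain

$$\Phi'\ge\frac{G^2\eta_{m+1}}2\ln\frac{u_0}{u_m}\ge\frac{G^2\eta_{m+1}}2\ln\frac T{2\rho}\ge\frac{G^2\eta_{m+1}}2\ln(2\rho).$$

Therefore

$$\frac1{c^*_\rho}\le(\Lambda+6\sigma)\Big(1+\frac\sigma{\ln(2\rho)}\Big)\le\ln\rho+C,$$

with $C$ depending only on $\sigma$.

**Lower bound on $1/c^*_\rho$.** We may assume $\rho>e^3$. Fix any problem with constants $(D,G,X)$ and a static batch size $B$, and put $V=G^2+X/B$. For $1\le\tau\le T$, define a test schedule by

$$\eta_t=\bar\eta\quad(t\le\tau),\qquad\eta_t=\frac{2\bar\eta}\rho\cdot\frac{T+2-t}{T+1-\tau}\quad(\tau<t\le T+1).$$

Denote its final loss and its law by $\ell_T^{(\tau)}$ and $\Phi_T^{(\tau)}$. With $n=T-\tau$, its tail satisfies

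$$\frac{n\bar\eta}\rho\le\sum_{t=\tau+1}^T\eta_t=\frac{\bar\eta}\rho\cdot\frac{n(n+3)}{n+1}\le\frac{(T+1)\bar\eta}\rho.$$

The left inequality gives the condition of $\mathcal C_\rho$ at $t\le\tau$. At $t>\tau$ the remaining average is at least $\eta_t/2$. So the schedule lies in $\mathcal C_\rho$.

*Step 1: the tail adds little loss.* We use the suffix averages of Shamir and Zhang (2013). For $\tau\le k\le T$, let

$$U_k=\sum_{j=k}^T\eta_{j+1},\qquad\bar\ell_k=\frac1{U_k}\sum_{j=k}^T\eta_{j+1}\ell_j.$$

Inequality (A.5) with $y=w_k$, together with monotonicity, gives $\bar\ell_k-\ell_k\le\eta_{k+1}V/2$. For $k<T$, it follows that

$$\bar\ell_{k+1}-\bar\ell_k=\frac{\eta_{k+1}}{U_{k+1}}(\bar\ell_k-\ell_k)\le\frac{\eta_{k+1}^2V}{2U_{k+1}}=\frac{\eta_{\tau+1}V}{n+1}\cdot\frac{T+1-k}{T-k}\le\frac{2\eta_{\tau+1}V}{n+1}.$$

Summing over $k$ and using $\bar\ell_T=\ell_T^{(\tau)}$,

$$\ell_T^{(\tau)}\le\ell_\tau+\tfrac52\eta_{\tau+1}V=\ell_\tau+5\bar\eta V/\rho.$$

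*Step 2: the average final loss is small.* Here $\ell_\tau$ is the loss of the run with constant learning rate $\bar\eta$. Put $P=\frac{D^2}{2\bar\eta T}+\frac{\bar\eta V}2$. Applying (A.5) to that run with $y=w_*$ gives $\frac1T\sum_{\tau=1}^T\ell_\tau\le(1+1/T)P$. Since $\rho\le T$,

$$\frac1T\sum_{\tau=1}^T\ell_T^{(\tau)}\le\Big(1+\frac{11}\rho\Big)P.$$

*Step 3: the average of the law is large.* Put $N=3T/\rho$. For $0\le t\le\tau$ we have $u_{t,T}\le\bar\eta(\tau-t+N)$, so

$$\Phi_T^{(\tau)}\ge\frac{D^2}{2\bar\eta(\tau+N)}+\frac{\bar\eta V}2\ln\frac\tau N.$$

Now $\sum_{\tau=1}^T\frac1{\tau+N}\ge\ln\frac T{N+1}\ge\ln\frac\rho4$, and $\frac1T\sum_{\tau=1}^T\ln\frac\tau N\ge\ln\frac T{eN}\ge\ln\frac\rho9$. Hence

$$\frac1T\sum_{\tau=1}^T\Phi_T^{(\tau)}\ge P\ln\frac\rho9.$$

By Steps 2 and 3, some test schedule has $\ell_T^{(\tau)}/\Phi_T^{(\tau)}\le(1+11/\rho)/\ln(\rho/9)$. The problem was arbitrary, so

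$$\frac1{c_\rho^*}\ge\Big(1-\frac{11}\rho\Big)\ln\frac\rho9\ge\ln\frac\rho9-\frac{11}{9e}\ge\ln\rho-3.\qquad∎$$

### A.5 Theorem 4

For $t\ge1$, the assumptions give

$$\tilde\eta_t\le\bar\eta\le\tilde u_t\le u_{t,T}\le2T\eta_t\le2Te^Z\tilde\eta_t=W\tilde\eta_t.$$

So (A.2) holds with equality for $a=\tilde\eta_t\bar\zeta_t$, $u=\tilde u_t$ and $\Gamma=\zeta_+$. By (A.1), block $t$ contributes $\tilde b_t^2V_t/(2\Lambda)$ to $\ell_T$. Block $0$ does not depend on the batches. This proves (4.1), and Cauchy–Schwarz gives the optimal schedule.

For $B_t\propto b_t$, the ratio to the minimum is

$$\frac{\big(\sum_tb_t\big)\big(\sum_t\tilde b_t^2/b_t\big)}{\big(\sum_t\tilde b_t\big)^2}.\tag{A.6}$$

Put $\epsilon=\kappa\bar\eta$ and $y_t=\kappa u_{t,T}$. Then $y_{t-1}-y_t=\kappa\eta_t\le\epsilon\le y_t$, with $y_T\to0$ and $y_0\to z$. Also $-\ln\Pi_{t,T}=(1+O(\epsilon))(y_t-\epsilon)$, and telescoping gives $\kappa\tilde u_t=\epsilon+1-\Pi_{t,T}$. For $y\ge\epsilon$,

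$$0\le\big(\epsilon+1-e^{-(y-\epsilon)}\big)-(1-e^{-y})=\int_{y-\epsilon}^y(1-e^{-x})\,dx\le\epsilon(1-e^{-y}).$$

Therefore, uniformly in $t$,

$$\tilde\eta_t=(1+o(1))\,\eta_te^{-y_t},\qquad\kappa\tilde u_t=(1+o(1))(1-e^{-y_t}).$$

After multiplication by $\sqrt\kappa$, the three sums in (A.6) are, up to factors $1+o(1)$, Riemann sums over the cells $[y_t,y_{t-1}]$ for

$$\int_0^z\frac{dy}{\sqrt y}=2\sqrt z,\qquad\int_0^z\frac{\sqrt y\,e^{-2y}}{1-e^{-y}}\,dy,\qquad\int_0^z\frac{e^{-y}\,dy}{\sqrt{1-e^{-y}}}=2\sqrt{1-e^{-z}}.$$

Each integrand is $O(y^{-1/2})$, and each cell lies in $[y_t,2y_t]$. Dominated convergence shows that (A.6) tends to $R(z)$.

The first and third integrands are not proportional, so Cauchy–Schwarz gives $R(z)>1$. Finally, expanding the geometric series in the second integrand gives

$$\lim_{z\to\infty}\frac{R(z)}{\sqrt z}=\frac{\sqrt\pi}4\sum_{j\ge2}j^{-3/2}\approx0.714.\qquad∎$$
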